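# Unsupervised Recalibration for Regression: Where to Cut the Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised recalibration (URC) adapts a regression model to a new label distribution by cutting the label range into $n$ intervals and treating them as classes. Finer intervals approximate the label better, so one expects them to remove the bias caused by cutting. We show that they need not, even for a perfect model with Gaussian noise and unlimited field data.

For normal labels cut at their quantiles, any shift of the mean makes URC assign probability zero to all but $\Theta(\log n)$ intervals. For bounded labels cut into intervals of equal width or equal probability, any non-constant analytic shift leaves $\Theta(\sqrt{n\log n})$. In both cases the recalibrated model declares the true label impossible with probability tending to one.

For bounded labels, moving the cuts to the Chebyshev points repairs this: all intervals survive and the bias is $O(\log n/n)$. Conversely, cuts that keep all intervals under every Lipschitz shift must asymptotically follow the arcsine law, whatever the training distribution.

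## 1 Introduction

To recalibrate a regression model without new ground truth, Ziegler and Czyż (2019, §5) discretize twice:

1. The label range is cut into **intervals**. This turns the model into a classifier, together with a predictive distribution inside each interval.
2. The predictions are cut into **cells**, for which they suggest quantiles. URC then looks for the interval probabilities that best explain the cell counts in the field.

The choice of intervals is left open. Their convergence theorem does not cover this procedure, because it needs the predictions to have the same distribution in development and application, given the class. For an interval this usually fails, since a shift of the label also moves mass *within* the interval.

### 1.1 Refining the intervals

On short intervals the violation is small. Does its effect disappear as the intervals are refined, and does it matter where we cut?

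We study this in a favourable situation: the model is exact, its noise is Gaussian, only the label distribution changes, and field data is unlimited. We say that an interval **survives** if URC gives it positive probability.

| Labels | Intervals | Survivors out of $n$ | Result |
|---|---|---|---|
| normal | equal probability | $\Theta(\log n)$ | Theorem 7 |
| bounded | equal width or probability | $\Theta(\sqrt{n\log n})$ | Theorem 10 |
| bounded | Chebyshev | all, with error $O(\log n/n)$ | Theorem 12 |

The first two rows hold for arbitrarily small fixed shifts and any number $m\ge n$ of cells. They also hold without cells, that is, for the estimator of Saerens et al. (2002) applied to the intervals. Theorem 13 shows that the limiting distribution of the cuts in the third row is forced.

The failure starts at the edge of the label range. A small mismatch inside the outermost intervals cannot be matched by any admissible reweighting, and the likelihood gives up almost all intervals in order to reduce it.

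### 1.2 Relationship to existing results

Likelihood methods are known to be consistent for finitely many classes (Garg et al., 2020). Continuous labels are treated by Zhang et al. (2013), Bella et al. (2014) and Tasche (2026). That cutting a continuous label makes error rates depend on the population is known in epidemiology (Brenner and Gefeller, 1997). Particle physicists call the effect *wide-bin bias* and counter it with finer bins (Stanley et al., 2022).

Discretized least squares can diverge on exact data, as Seidman (1980) showed with a specially constructed operator; see Kindermann (2016) for abstract convergence criteria. We know of no earlier result that determines the extent of the failure, or the intervals that avoid it, for a binned likelihood in the Gaussian model.

The closest work is by Polyanskiy and Wu (2020), extended to all dimensions by Han et al. (2026). They show that the nonparametric maximum likelihood estimator of a subgaussian mixture of normals, fitted to $N$ samples, has $O(\log N)$ atoms. We borrow their idea of counting the zeros of the optimality condition by complex analysis. Their bound depends on the range of the sample and says nothing once the sample is infinite. Here the sparsity is caused by discretization alone, and we find its exact order. Our logarithmic lower bound is akin to the limits on approximating a normal distribution by finite mixtures (Wu and Verdú, 2010).

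Our results are statistical relatives of Runge's phenomenon. The scale $\sqrt n$ appears for positive quadrature on equispaced nodes (Wilson, 1970) and for polynomials bounded on such nodes (Coppersmith and Rivlin, 1992). The roles of Chebyshev points and the arcsine law are classical for polynomial interpolation (Saff and Totik, 1997). Bruni Bruno and Erb (2024) treat the interpolation of interval averages.

## 2 Outline

In §3 we identify the limit of URC and collect the tools for counting survivors. We treat normal labels in §4 and bounded labels in §5, which leads to Algorithm 1. In §6 we explain what should not be concluded from these results.

## 3 Recalibration with unlimited field data

The label $Y$ has density $g$ under the development distribution $P_{\rm dev}$ and density $wg$ under the application distribution $P_{\rm app}$. We call $w$ the **shift**. Under both distributions the feature is $X=Y+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard normal variable. We consider two cases:

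- **Normal labels:** $g$ is the $N(0,1)$ density and $wg$ is the $N(\mu,1)$ density, with $\mu\neq0$.
- **Bounded labels:** $Y\in[-1,1]$, and $g$ and $w$ are positive Lipschitz functions on $[-1,1]$.

Let $\varphi$ be the density of $\sigma Z$, and put $\omega(y)=g(y)e^{-y^2/2\sigma^2}$. For a function $u$, write
$$f_u(x)=\int\varphi(x-y)u(y)g(y)\,dy=\varphi(x)\int e^{xy/\sigma^2}u(y)\omega(y)\,dy. \tag{1}$$
Thus $X$ has density $f_1$ in development and $f_w$ in the field.

The model outputs the exact distribution $P_{\rm dev}(Y\in\cdot\mid X)$. Its predicted value is strictly increasing in $X$, so quantile cells of the prediction are quantile cells of $X$.

Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change from line to line. They may depend on $\sigma$, $g$, $w$ and the constant $\kappa$ of Theorem 10, but not on $n$ or $m$.

### 3.1 From regression to classification

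**Definition 1.** Cut the label range into intervals $I_1,\dots,I_n$, numbered from left to right. Cut the range of $X$ into $m\ge n$ consecutive cells $A_1,\dots,A_m$ of equal development probability.

- A **step function** is a function that is constant on each $I_i$. For any $h$, let $\bar h$ be the step function with values $\bar h_i=\mathbb E_{\rm dev}(h(Y)\mid Y\in I_i)$.
- A **candidate** is a step function $u\ge0$ with $\int ug=1$.
- The **limiting loss** is $\ell(u)=\mathrm{KL}(v(w)\,\|\,v(u))$, where $v_j(u)=\int_{A_j}f_u$.

We also allow $m=\infty$. In that case $v(u)=f_u$, and sums over cells are integrals.

A candidate encodes interval probabilities $p_i=\int_{I_i}ug$. We have $v(u)=\vec p\,M_A$, where $M_A=(P_{\rm dev}(X\in A_j\mid Y\in I_i))_{ij}$. The candidate with the true interval probabilities is $\bar w$.

Given a field sample $S$, URC selects the candidate minimizing $L_{\rm nll}+L_{\rm reg}$, the negative log-likelihood of the cell counts plus a regularizer. It then multiplies each predictive density by this candidate and renormalizes.

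**Lemma 2.** *The map $v$ is injective on step functions, and $\ell$ has a unique minimizer $w^*$ among the candidates. For finite $m$ and any fixed bounded $L_{\rm reg}$, the output of URC converges to $w^*$ almost surely as $|S|\to\infty$.*

*Proof.* If $v(u)=0$, then $f_u$ has a zero inside every cell, so it has at least $n$ real zeros. A step function changes sign at most $n-1$ times. By (1) and Descartes' rule of signs for Laplace transforms, $u=0$.

The loss is therefore strictly convex where it is finite. It is also lower semicontinuous and finite at $u=1$, so it has a unique minimizer. For finite $m$ all entries of $M_A$ are positive. Hence, up to additive constants, $(L_{\rm nll}+L_{\rm reg})/|S|$ almost surely converges uniformly to $\ell$. ∎

Let $s_n$ be the number of survivors, that is, of intervals on which $w^*>0$.

**Example 1 (Measuring wingspans).** Suppose the entomologist of Ziegler and Czyż estimates standardized wingspans from photographs, with $\sigma=1$. The model was trained in a forest and is applied on a meadow, where $\mu=1$. She cuts both label and prediction at the median, so $M_A$ has diagonal entries $3/4$.

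On the meadow, a fraction $\Phi(1/\sqrt2)\approx0.76$ of the predictions fall in the upper cell. This exceeds $3/4$, so URC concludes that the meadow has no small insects. In fact 16% of them are small. She decides to use more intervals.

### 3.2 Two entire functions

Let $r(x)=v_j(w)/v_j(w^*)$ for $x\in A_j$, and define
$$G=f_w-f_{w^*},\qquad D(y)=\int r(x)\varphi(x-y)\,dx-1 .$$
The function $G$ measures the misfit, and $D$ detects the survivors.

**Lemma 3.**

1. *We have $\bar D_i\le0$ for all $i$, with equality if $I_i$ survives.*
2. *Every $u\ge0$ with $\int ug=1$, step function or not, satisfies $\ell(w^*)-\ell(u)\le\int Dug$.*

*Proof.* We have
$$\int Dug=\sum_jv_j(w)\Big(\frac{v_j(u)}{v_j(w^*)}-1\Big).$$
Part 2 follows from $\log x\le x-1$. The same expression is minus the one-sided derivative of $\ell$ at $w^*$ in the direction $u-w^*$; for $m=\infty$ this follows by monotone convergence. It is therefore non-positive for all candidates. Since it vanishes for $u=w^*$, part 1 follows. ∎

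**Lemma 4.** *Both $F=G$ and $F=D$ are entire and satisfy $|F(z)|\le Be^{B|z|^2}$, with $B\ge1$ independent of $n$ and $m$.*

*Proof.* Since $|\varphi(x+i\xi)|=\varphi(x)e^{\xi^2/2\sigma^2}$, the claim for $G$ is clear. For $D$ it suffices to show that $\int r(x)\varphi(x-y)\,dx\le Ce^{Cy^2}$ for real $y$.

For normal labels, $\varphi(x-y)\le Ce^{y^2/2}f_1(x)$, and $\int rf_1=1+\int Dg\le1$ by Lemma 3.

For bounded labels, $f_w$ and $f_{w^*}$ both lie between $\varphi(|x|+1)$ and $\varphi(x)e^{|x|/\sigma^2}$. Hence $\int r^2f_{w^*}\le\int f_w^2/f_{w^*}\le C$ and $\int\varphi(x-y)^2/f_{w^*}(x)\,dx\le Ce^{Cy^2}$. The Cauchy–Schwarz inequality gives the claim. ∎

Write $\|F\|_{(a)}=\max_{|z|\le a}|F(z)|$. If $K$ real nodes have gaps at least $\delta$ and lie within distance $\Delta$ of $z$, their Lagrange polynomials $l_j$ satisfy
$$\sum_{j=1}^K|l_j(z)|\le\sum_{j=1}^K\frac{(\Delta/\delta)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(2\Delta/\delta)^{K-1}}{(K-1)!}\le e^{2\Delta/\delta}. \tag{2}$$

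**Lemma 5.** *Let $C_0=8Be^B$ and $a\ge1$, and let $K\ge4a^2$ be an integer.*

1. *Let $F\in\{G,D\}$. If $|F|\le\varepsilon$ at $K$ points of $[-a,a]$ with gaps at least $\delta>0$, then*
$$\|F\|_{(a)}\le\varepsilon\,\frac{(4a/\delta)^{K-1}}{(K-1)!}+\Big(\frac{C_0a}{\sqrt K}\Big)^K .$$
2. *If $1\le b\le a$ and all cells meeting $[-b,b]$ have length at most $b/(4K)$, then*
$$\|G\|_{(a)}\le2Ke^{4Ka/b}\sqrt{2\ell(w^*)}+\Big(\frac{C_0a}{\sqrt K}\Big)^K .$$

*Proof.* For part 1, interpolate $F$ at the given points and bound the interpolant by (2). Hermite's contour formula on the circle of radius $R=\sqrt K\ge2a$ bounds the remainder by
$$\frac R{R-a}\Big(\frac{2a}{R-a}\Big)^KBe^{BK}\le\Big(\frac{C_0a}{\sqrt K}\Big)^K.$$

For part 2, place $K$ segments of length $b/K$ in $[-b,b]$, separated by gaps of length $b/K$. The cells contained in one segment form an interval of length at least $b/(2K)$. By Pinsker's inequality, the integral of $G$ over this interval is at most $\sqrt{2\ell(w^*)}$ in absolute value. So each segment contains a point with $|G|\le2K\sqrt{2\ell(w^*)}$, and part 1 applies. ∎

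To show that there are many survivors, we use a band-limited test function.

**Lemma 6.** *For every $\lambda>0$ there are $b$ and $\Omega_0$ with the following property. Let $h,h^*\ge0$ be integrable, with $h\le1/\lambda$ everywhere and $h\ge\lambda$ on $[y_0-\frac12,y_0+\frac12]$. Suppose that $\Omega\ge\Omega_0$ and*
$$\Big|\int e^{i\xi y}(h-h^*)(y)\,dy\Big|\le\Omega^{-2}\qquad\text{for }|\xi|\le4\Omega .$$
*Then $h^*$ has positive mass within distance $b/\Omega$ of $y_0$.*

*Proof.* Let $\psi(x)=(b^2-x^2)(\sin x/x)^4$. For $\Omega\ge2$ and $b$ large,
$$\Omega\int\psi(\Omega(y-y_0))h(y)\,dy\ge\lambda b^2\int_{-1}^1\frac{\sin^4x}{x^4}\,dx-\frac1\lambda\int_{\mathbb R}\frac{\sin^4x}{x^2}\,dx\ge1 .$$
The Fourier transform of $\psi$ is continuous and supported in $[-4,4]$. Replacing $h$ by $h^*$ therefore changes the left side by $O(1/\Omega)$, so it stays positive. Since $\psi\le0$ outside $[-b,b]$, the claim follows. ∎

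## 4 Normal labels

**Theorem 7.** *For normal labels, intervals of equal development probability and $n\le m\le\infty$,*
$$c\log n\le s_n\le C\log n .$$
*Moreover, there is a union $\Sigma$ of at most $C\log n$ intervals such that every candidate $u$ satisfies*
$$\int_{\mathbb R\setminus\Sigma}ug\le e^{C\log^2n}\,\big(\ell(u)-\ell(w^*)\big). \tag{3}$$

*Proof.* By symmetry, let $\mu>0$. Put $t=\sqrt{\log n}$ and $\rho=1/(1+\sigma^2)$. All cuts lie in $[-\sqrt2t,\sqrt2t]$, all intervals have length at least $1/n$, and $w^*\le n$. On $[-t-1,t+1]$ both $g$ and $f_1$ are at least $n^{-1/2-o(1)}$. Hence the intervals and cells meeting $[-t,t]$ have length at most $n^{-1/3}$.

*Step 1: the loss is at least $n^{-C}$.* Under $P_{\rm dev}$, the label given $X=x$ is $N(\rho x,1-\rho)$, and $f_u(x)/f_1(x)$ is the conditional mean of $u(Y)$. For $x\ge x_0:=4t/\rho$, the conditional probability of $Y\notin I_n$ is at most $e^{-(4-\sqrt2)^2t^2/2}\le n^{-3}$. So $f_{w^*}/f_1$ is within $n^{-2}$ of a constant on $[x_0,\infty)$.

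In contrast, $f_w/f_1=e^{\rho(\mu x-\mu^2/2)}$ increases by more than $3$ between $x_0$ and $2x_0$. At one of these two points we therefore have $|G|\ge f_1(2x_0)\ge n^{-C}$.

Apply Lemma 5(2) with $b=t$, $a=2x_0$ and $K=\lceil C_1\log n\rceil$. For large $C_1$ the last term is at most $n^{-C_1}$, which is less than half of this lower bound. Since $e^{4Ka/b}$ is polynomial in $n$, we get $\ell(w^*)\ge n^{-C}$.

*Step 2: $D$ is not small.* Let $Y\sim wg$, and let $ug$ be its density conditioned on $|Y|\le a$. Couple $Y$ with $Y'\sim ug$ so that $Y'=Y$ whenever $|Y|\le a$. Data processing and joint convexity of the divergence give
$$\ell(u)\le\frac{\mathbb E(Y-Y')^2}{2\sigma^2}\le\frac2{\sigma^2}\,\mathbb E\big(Y^2\,1_{|Y|>a}\big).$$
For $a=C_2t$ with $C_2\ge2$ large, this is at most $\ell(w^*)/2$. Lemma 3(2) now gives $\|D\|_{(a)}\ge\ell(w^*)/2\ge n^{-C_3}$.

*Step 3: few intervals survive.* Keep this $a$, and choose $K\ge4a^2$ of order $\log n$ with $(C_0a/\sqrt K)^K\le n^{-C_3}/2$. Put
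$$\varepsilon=\tfrac14n^{-C_3}(4an)^{-K}\ge e^{-C\log^2n},$$
and let $\Sigma$ be the union of the intervals with $|\bar D_i|\le\varepsilon$. It contains every survivor.

Suppose that $\Sigma$ had $2K+2$ intervals or more. Discard the unbounded ones and every second one of the rest. Each remaining interval contains a point with $D=\bar D_i$. This gives $K$ points of $[-a,a]$, with gaps at least $1/n$, at which $|D|\le\varepsilon$. Lemma 5(1) then contradicts Step 2. This proves the upper bound, and (3) follows from both parts of Lemma 3.

*Step 4: many intervals survive.* Let $\bar y$ be the step function of conditional means of $Y$. By Jensen's inequality, $\log\bar w\ge\mu\bar y-\mu^2/2$. Therefore
$$\ell(w^*)\le\ell(\bar w)\le\int wg\log\frac w{\bar w}\le\mu\int(y-\bar y)wg\le C\Big(\int(y-\bar y)^2g\Big)^{1/2}\le Cn^{-1/6}.$$
The last step uses $\int(y-\bar y)^2g\le n^{-2/3}+\int_{|y|>t}y^2g$. Lemma 5(2), with $K=\lceil(\log n)/100\rceil$ and $a=b=\sqrt K/(eC_0)$, now gives $\|G\|_{(a)}\le2n^{-1/100}$.

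For real $x$, put
$$h(y)=\frac{\varphi(x-y)w(y)g(y)}{f_w(x)},\qquad h^*(y)=\frac{\varphi(x-y)w^*(y)g(y)}{f_w(x)} .$$
Here $h$ is the normal density with mean $y_0=\rho x+(1-\rho)\mu$ and variance $1-\rho$. For $|x|,|\xi|\le ct$ with $c$ small,
$$\Big|\int e^{i\xi y}(h-h^*)\,dy\Big|\le\frac{|G(x+i\sigma^2\xi)|}{f_w(x)}\le n^{-1/200}. \tag{4}$$
By Lemma 6, each such $y_0$ lies within $C/t$ of a survivor. These points fill a segment of length $2\rho ct$, and the survivors concerned have length at most $n^{-1/3}$. So there are at least $c\,t^2=c\log n$ survivors. ∎

Inequality (3) makes the collapse visible at finite sample sizes, and in the presence of a regularizer.

**Corollary 8.** *In Theorem 7, $P_{\rm app}(Y\in\Sigma)\to0$. If $m=n$ and $L_{\rm reg}\ge0$, the output $\hat w$ of URC on a sample $S$ satisfies*
$$\mathbb E\int_{\mathbb R\setminus\Sigma}\hat wg\le e^{C\log^2n}\Big(\frac1{\sqrt{|S|}}+\frac{\sup L_{\rm reg}}{|S|}\Big).$$

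*Proof.* The first claim holds because $P_{\rm dev}(Y\in\Sigma)\le C\log n/n$ and $\int w^2g<\infty$.

Every interval and every cell contains a segment of length $1/n$ inside $[-Ct,Ct]$. All entries of $M_A$ are therefore at least $n^{-C}$. If $\hat v$ is the vector of observed cell frequencies, comparing $\hat w$ with $w^*$ gives
$$\ell(\hat w)-\ell(w^*)\le\frac{\sup L_{\rm reg}}{|S|}+C\log n\,\|\hat v-v(w)\|_1 .$$
Now use $\mathbb E\|\hat v-v(w)\|_1\le\sqrt{n/|S|}$ and (3). ∎

**Example 2 (Measuring wingspans, continued).** Suppose that meadow and forest differ only slightly. Without recalibration, the predictive distribution has total variation error $O(|\mu|)$. After recalibration it is supported on $\Sigma$, so its expected error tends to $1$ as the entomologist adds intervals.

## 5 Bounded labels

In this section, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are norms on $[-1,1]$. We use the following classical facts (DeVore and Lorentz, 1993), where $Q$ is a polynomial of degree at most $d$ and $d\ge1$.

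- **Markov:** $\|Q^{(j)}\|_\infty\le d^{2j}\|Q\|_\infty/j!$.
- **Bernstein:** the coefficients of $Q$ are at most $C^d\max_{[-1,0]}|Q|$ in absolute value.
- **Chebyshev:** if $Q$ is monic, then $\|Q\|_\infty\ge2^{-d}$.
- **Jackson:** let $E_N(F)$ be the $L^1$ distance from $F$ to the polynomials of degree less than $N$, with $E_0(F)=\|F\|_1$. Then $E_N(F)\le(C/N)E_{N-1}(F')$ for absolutely continuous $F$ and $N\ge1$.

We construct good candidates by duality.

**Lemma 9.** *Let $V$ be a space of continuous functions containing the constants, and let $\varepsilon<\min w$. Suppose that*
$$\Big|\int h(w-\bar w)g\Big|\le\varepsilon\sum_i\Big|\int_{I_i}hg\Big|\qquad\text{for all }h\in V.$$
*Then some candidate $u$ has $\|u-\bar w\|_\infty\le\varepsilon$ and $\int h(w-u)g=0$ for all $h\in V$.*

*Proof.* The map $(\int_{I_i}hg)_i\mapsto\int h(w-\bar w)g$ is a well-defined functional of norm at most $\varepsilon$ on a subspace of $\mathbb R^n$ with the $1$-norm. By the Hahn–Banach theorem it is represented by a vector with entries in $[-\varepsilon,\varepsilon]$. Add the corresponding step function to $\bar w$. ∎

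### 5.1 Evenly sized intervals

Call the shift **non-flat** if there is an $\alpha\ge1$ such that $|w(y)-w(y')|\ge c|y-y'|^\alpha$ for all $y,y'$ near one of the two endpoints. This holds if $w$ is $C^1$ with $w'(1)\ne0$. It also holds for every non-constant $w$ that is analytic on $[-1,1]$.

**Theorem 10.** *Let the shift be non-flat, let all intervals have lengths between $1/(\kappa n)$ and $\kappa/n$, and let $n\le m\le\infty$. Then*
$$c\sqrt{n\log n}\le s_n\le C\sqrt{n\log n}.$$
*In particular, the true label lies in a surviving interval with probability $\Theta(\sqrt{\log n/n})$.*

*Proof.* Put $k=\sqrt{n\log n}$, and assume by symmetry that $w$ is non-flat at $1$. The cells meeting $[-1,1]$ have length $O(1/n)$. So Lemma 5(2) applies with $a=b=1$ and any $K$ of order $k$. By (1),
$$\Gamma(z):=G(z)/\varphi(z)=\int e^{zy/\sigma^2}(w-w^*)\,\omega\,dy .$$

*Step 1: a polynomial of degree $O(k)$ separates $w$ from $w^*$.* Let $J=\lceil\log n\rceil$. The last $J$ intervals form a segment $U=[1-H,1]$ with $H\asymp J/n$. Let $Q_0$ be a polynomial, chosen below, with $Q_0\ge1$ on $U'=[1-H/2,1]$. Let $Q_1$ be the product of the factors $(y-\zeta)/H$ over the $J-1$ cuts $\zeta$ inside $U$.

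By counting dimensions, there is a non-zero polynomial $Q_2$ of degree at most $J$ such that $Q=Q_0^{2J}Q_1Q_2$ satisfies
$$\int_{I_i}Q\omega=0\qquad\text{for all }I_i\subseteq U.$$
Since $Q_0^{2J}Q_1$ does not change sign on $I_i$, the polynomial $Q_2$ has a root $\xi_i$ inside each of these intervals. We may therefore take $Q_2=\prod_i\big((y-\xi_i)/H\big)$.

The cuts and the roots alternate, so $Q(y)(y-\xi_i)\ge0$ on each $I_i\subseteq U$. Also, $w$ is monotone on $U$, and $|y-\xi_i|\ge H|Q_2(y)|$ there. Hence
$$\Big|\int_UQ(w-w^*)\omega\Big|=\sum_{I_i\subseteq U}\int_{I_i}|Q|\,|w-w(\xi_i)|\,\omega\ge cH^\alpha\int_{U'}|Q_1||Q_2|^{1+\alpha}.$$
For any real $\zeta$, the mean of $\log(|y-\zeta|/H)$ over $U'$ is at least $-\log(4e)$. By Jensen's inequality, the right side is at least
$$cH^{1+\alpha}(4e)^{-(2+\alpha)J}\ge n^{-C_1},$$
where $C_1\ge1$ does not depend on $Q_0$.

Now put $\tau=e^{-C_1}$ and $d=\lceil\sqrt{8/(\tau H)}\rceil$. With the Chebyshev polynomial $T_d$, choose
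$$Q_0(y)=\frac{\tau H}8\cdot\frac{T_d(y+3H/4)-1}{y+3H/4-1}.$$
On $U'$ the quotient is at least $T_d'(1)=d^2$ by convexity, so $Q_0\ge1$ as required. On $[-1,1-H]$ we have $|Q_0|\le\tau H/(1-y)$ and $|Q_1Q_2|\le((1-y)/H)^{2J-1}$. Thus $|Q|\le\tau^{2J}\le n^{-2C_1}$ outside $U$. Since $\int(w+w^*)\omega\le2$, we conclude that
$$\Big|\int Q(w-w^*)\omega\Big|\ge\tfrac12n^{-C_1},\qquad\deg Q\le2Jd\le Ck. \tag{5}$$

*Step 2: few intervals survive.* Cauchy's estimate for $\Gamma$ gives
$$\Big|\int y^j(w-w^*)\omega\Big|\le C\sigma^{2j}j!\,\|G\|_{(1)}.$$
As $|Q|\le1$ on $[-1,0]$, the coefficients of $Q$ are at most $C^k$. So (5) implies $\|G\|_{(1)}\ge k^{-Ck}$.

Lemma 5(2), with $K$ a large multiple of $k$, yields $\ell(w^*)\ge k^{-Ck}$. Lemma 3(2), with $u=w$, yields $\|D\|_{(1)}\ge k^{-Ck}$. By Lemma 5(1) with $\varepsilon=0$, the function $D$ has at most $Ck$ zeros in $[-1,1]$. Every survivor has a zero of $D$ in its interior, so $s_n\le Ck$.

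*Step 3: a candidate matches $ck$ moments.* We first prove a version of the Coppersmith–Rivlin inequality. Now let $J=\lceil\log n/(20\kappa^2)\rceil$ and $d=\lfloor\sqrt{nJ/(4e^2\kappa)}\rfloor$, so that $d\asymp k$. Let $Q$ be any polynomial of degree at most $d$, and let $|Q|$ be maximal at $y_0$.

Take $2J$ consecutive intervals whose union contains $y_0$. In every second one, choose a point with $Q=\bar Q_i$, and interpolate $Q$ at these $J$ points. Using (2), Lagrange's remainder formula and Markov's inequality,
$$\|Q\|_\infty\le e^{4\kappa^2J}\max_i|\bar Q_i|+\frac{(2\kappa J/n)^Jd^{2J}}{(J!)^2}\|Q\|_\infty\le Cn^{1/5}\max_i|\bar Q_i|+\tfrac12\|Q\|_\infty .$$
The total variation of $Q$ is at most $2d\|Q\|_\infty$, and $|w-\bar w|\le C/n$. Therefore
$$\Big|\int Q(w-\bar w)g\Big|=\Big|\int(Q-\bar Q)(w-\bar w)g\Big|\le\frac{Cd}{n^2}\|Q\|_\infty\le\frac{Cd}{n^{4/5}}\sum_i\Big|\int_{I_i}Qg\Big| .$$
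By Lemma 9 there is a candidate $u$ with $\|u-w\|_\infty=o(1)$ such that $ug$ and $wg$ have the same moments up to order $d$.

*Step 4: many intervals survive.* For this candidate, $|f_w-f_u|\le f_u$. Expand $\varphi(x-y)$ in $y$ and use $\int|\varphi^{(j)}|\le\sigma^{-j}\sqrt{j!}$. This gives
$$\ell(w^*)\le\int\frac{(f_w-f_u)^2}{f_u}\le\int|f_w-f_u|\le\frac{2\sigma^{-d-1}}{\sqrt{(d+1)!}}\le k^{-ck}.$$
Lemma 5(2) with $K=\lceil k\rceil$ now gives $\|\Gamma\|_{(1)}\le k^{-c_1k}$ for some $c_1>0$.

We also have $|\Gamma(z)|\le2e^{|z|/\sigma^2}$. For a small fixed $\theta\in(0,1)$, Hadamard's three circles theorem with radii $1<\theta k/e<\theta k$ gives
$$\log\|\Gamma\|_{(\theta k/e)}\le-\frac{c_1k\log k}{\log(\theta k)}+\frac{\theta k}{\sigma^2}+1\le-\frac{c_1k}2 .$$
Evaluating $\Gamma$ on the imaginary axis, we obtain
$$\Big|\int e^{i\xi y}(w-w^*)\omega\,dy\Big|\le e^{-ck}\qquad\text{for }|\xi|\le ck. \tag{6}$$
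By Lemma 6, every point of $[-\frac12,\frac12]$ lies within $C/k$ of a survivor. The intervals have length $o(1/k)$, so $s_n\ge ck$. ∎

Steps 3 and 4 show that a candidate uniformly close to the truth has loss at most $k^{-ck}$. URC rejects it in favour of a collapsed candidate that fits slightly better.

### 5.2 Chebyshev intervals

From now on $m=n$, as Ziegler and Czyż suggest. The **Chebyshev intervals** have the endpoints $-\cos(i\pi/n)$ for $i=0,\dots,n$. On these intervals, a polynomial is controlled by its averages. Compare Bruni Bruno and Erb (2024), who work in the maximum norm.

**Lemma 11.** *For Chebyshev intervals and any polynomial $Q$ of degree less than $n$,*
$$\|Q\|_1\le C\log n\sum_i\Big|\int_{I_i}Q\Big|.$$

*Proof.* Write $Q(-\cos\theta)\sin\theta=\sum_{l=1}^nb_l\sin l\theta$, and put $\theta_i=(i-\frac12)\pi/n$. Then
$$a_i:=\int_{I_i}Q=\sum_{l=1}^nb_l\,\frac{2\sin(l\pi/2n)}l\,\sin l\theta_i .$$
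The vectors $(\sin l\theta_i)_i$ are orthogonal, with squared norm $n/2$ for $l<n$ and $n$ for $l=n$. Hence
$$Q(-\cos\theta)\sin\theta=\sum_ia_i\sum_{l=1}^n\lambda_l\sin l\theta_i\,\sin l\theta,$$
where $\lambda_l=l/(n\sin(l\pi/2n))$ for $l<n$ and $\lambda_n=\frac12$.

The numbers $\lambda_1,\dots,\lambda_{n-1}$ increase within $[2/\pi,1]$. The partial sums of $\sin l\theta_i\sin l\theta$ are differences of Dirichlet kernels, so their $L^1$ norms are $O(\log n)$. Summation by parts gives the same bound for each inner sum. ∎

URC matches cell probabilities, so we have to transfer this estimate from polynomials to the space $\mathcal H$ spanned by the functions $y\mapsto P(X\in A_j\mid Y=y)$. Let $x_1,\dots,x_{n-1}$ be the cell boundaries and $\bar x$ their mean. Put $z_j=(x_j-\bar x)/\sigma^2$ and $\gamma(y)=\varphi(y-\bar x)$. Then
$$h\in\mathcal H\iff h'/\gamma\in\operatorname{span}\{e^{z_1y},\dots,e^{z_{n-1}y}\}. \tag{7}$$
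Assign to each $x_j$ the adjacent cell on its side away from $0$. These cells are distinct, so $\sum x_j^2\le n\,\mathbb E_{\rm dev}X^2$. It follows that
$$|\bar x|\le C,\qquad\sum z_j=0,\qquad\sum z_j^2\le Cn. \tag{8}$$

**Theorem 12.** *For bounded labels, Chebyshev intervals and $m=n$, all intervals survive and*
$$\|w^*-w\|_\infty\le C\,\frac{\log n}n .$$

*Proof.* Let $h\in\mathcal H$ and $F=h/\gamma$. We first show that $F$ is close to a polynomial. Let $\mathcal J$ denote integration from $-1$, and put $\tilde F=F+\mathcal J(F\gamma'/\gamma)$. Then $\tilde F'=h'/\gamma$. By (7), the differential operator $\partial\prod_j(\partial-z_j)$ annihilates $\tilde F$.

Let $e_l$ be the elementary symmetric polynomials in the $z_j$. Integrating $n$ times shows that
$$\sum_{l=0}^{n-1}(-1)^le_l\,\mathcal J^l\tilde F$$
is a polynomial of degree less than $n$.

By (8) we have $e_1=0$. The inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ and (8) also give $|\prod_j(1+z_j\zeta)|\le e^{Cn|\zeta|^2}$. Cauchy's estimate on $|\zeta|=n^{-1/2}$ yields $|e_l|\le Cn^{l/2}$. Iterating Jackson's inequality, and using $n!/(n-l)!\ge(n/e)^l$, gives $E_n(\mathcal J^l\tilde F)\le(C/n)^l\|\tilde F\|_1$. Thus
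$$E_n(\tilde F)\le C\sum_{l\ge2}\Big(\frac C{\sqrt n}\Big)^l\|\tilde F\|_1\le\frac Cn\|F\|_1 .$$
Applying Jackson's inequality once more, to $\mathcal J(F\gamma'/\gamma)$, we obtain $E_n(F)\le C\|F\|_1/n$.

Now apply Lemma 11 to the best approximation of $F$:
$$\|F\|_1\le C\log n\Big(\sum_i\Big|\int_{I_i}F\Big|+\frac{\|F\|_1}n\Big)\le C\log n\Big(\sum_i\Big|\int_{I_i}hg\Big|+\frac{\|F\|_1}n\Big).$$
The second inequality holds because the intervals have length at most $\pi/n$, while $\gamma g$ is Lipschitz and bounded below, uniformly in $n$. Absorbing the last term on the left, we find
$$\Big|\int h(w-\bar w)g\Big|\le\frac Cn\|F\|_1\le C\,\frac{\log n}n\sum_i\Big|\int_{I_i}hg\Big| .$$
Lemma 9 with $V=\mathcal H$ provides a positive candidate within $C\log n/n$ of $w$ that matches all cell probabilities. Its loss is zero, so it is $w^*$. ∎

The recalibrated predictive density is therefore correct up to a factor $1+O(\log n/n)$, uniformly in feature and label.

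> **Algorithm 1: Unsupervised recalibration for a label in $[a,b]$**
>
> 1. Cut the label at $\frac{a+b}2-\frac{b-a}2\cos\frac{i\pi}n$ for $i=1,\dots,n-1$.
> 2. Cut the predicted values into $n$ cells at their development quantiles.
> 3. For each subpopulation, fit the interval probabilities to the cell counts and reweight the predictions.

**Example 3 (Measuring wingspans once more).** For wingspans between 20 and 60 mm and six intervals, the cuts are at 22.7, 30, 40, 50 and 57.3 mm. They do not depend on which sizes were common in the forest.

### 5.3 The arcsine law is necessary

One might hope to adapt the cuts to the training distribution or the noise level. Their limiting distribution cannot be adapted.

**Theorem 13.** *Fix $g$ and $\sigma$, let $m=n$, and choose $n$ intervals for each $n$. Suppose that for every positive Lipschitz shift, all intervals survive once $n$ is large. Then the empirical distribution of the cuts converges weakly to the arcsine law $dy/(\pi\sqrt{1-y^2})$.*

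*Proof.* By Lemma 2, each Lipschitz function $u$ determines a unique step function $\Pi_nu$ with $v(\Pi_nu)=v(u)$. If all intervals survive, Lemma 3 gives $M_A(r-1)=0$. Then $r=1$, so $\Pi_nw=w^*$, which has norm $1$ in $L^1(g)$.

The positive Lipschitz shifts span the Lipschitz functions. By the uniform boundedness principle, the operators $\Pi_n:\mathrm{Lip}\to L^1(g)$ are uniformly bounded. Hence
$$\Big|\int hug\Big|=\Big|\int h\,(\Pi_nu)\,g\Big|\le C\|u\|_{\rm Lip}\max_i|\bar h_i|\qquad\text{for }h\in\mathcal H. \tag{9}$$

*Step 1: a polynomial with tiny averages.* Suppose that the distribution of the cuts converges along a subsequence to some $\nu$ other than the arcsine law. The arcsine law is the unique minimizer of the logarithmic energy on $[-1,1]$, and its energy is $\log2$ (Saff and Totik, 1997). So some $y_0\in\operatorname{supp}\nu$ has $\int\log|y_0-y|\,d\nu(y)<-\log2$. By monotone convergence, there is a $\delta>0$ with
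$$\int\log(|y_0-y|+\delta)\,d\nu(y)<-\log2-2\delta .$$

For small $\varepsilon>0$ we can mark $\lceil\varepsilon n\rceil$ intervals inside $[y_0-\delta,y_0+\delta]$. Put $d=n-\lceil\varepsilon n\rceil$. Choose a non-zero polynomial $Q$ of degree at most $d$ with $\int_{I_i}Q\gamma g=0$ on every unmarked interval. It has a root in each of them, so we may take it monic of degree $d$.

Its roots, together with one point from each marked interval, interlace the cuts. Their distribution therefore also converges to $\nu$. If $\varepsilon$ is small enough in terms of $\delta$, then on the marked intervals
$$|Q|\le\prod_{Q(\xi)=0}(|y_0-\xi|+\delta)\le2^{-n}e^{-\delta n}\le e^{-\delta n}\|Q\|_\infty .$$
Rescale so that $\|Q\|_\infty=1$. All interval averages of $\gamma Q$ are now $O(e^{-\delta n})$.

*Step 2: transfer to $\mathcal H$.* By (8) we can choose $R=C\sqrt n\ge\max|z_j|$. Interpolate $z\mapsto e^{zy}$ at $z_1,\dots,z_{n-1}$. For $|z|=R$ and $|y|\le1$, the Hermite–Genocchi formula bounds the error by $(2R)^{n-1}e^R/(n-1)!$.

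Differentiate $l\le d+1$ times at $z=0$. By Cauchy's estimate, some linear combination of the $e^{z_jy}$ approximates $y^l$ uniformly within
$$\frac{l!}{R^l}\cdot\frac{(2R)^{n-1}e^R}{(n-1)!}\le C^nn^{-\varepsilon n/2}.$$
The function $(\gamma Q)'/\gamma$ is a polynomial of degree at most $d+1$ with coefficients at most $C^n$. By (7), some $h\in\mathcal H$ therefore satisfies $\|h-\gamma Q\|_\infty\le C^nn^{-\varepsilon n/2}$.

Apply (9) to this $h$ and $u=Q$. By Markov's inequality the right side is $O(n^2e^{-\delta n})$. The same inequality shows that $|Q|\ge\frac12$ on a segment of length $1/(2n^2)$, so the left side is at least $c/n^2$. This is a contradiction. ∎

## 6 Contraindications

Three conclusions should not be drawn from these results.

1. **That Chebyshev intervals make large $n$ safe on limited data.** Theorem 12 concerns bias only. Gaussian deconvolution remains severely ill-posed, and sampling errors in the cell counts and in $M_A$ still have to be controlled.
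2. **That a collapsed estimate is useless for every purpose.** By (4) and (6), $w^*g$ still converges weakly to $wg$. Probabilities of fixed wide ranges are thus recovered, in agreement with the aggregation strategy of Stanley et al. (2022). The failure concerns the probabilities of the individual intervals and the predictive densities.
3. **That regularization cannot help.** Corollary 8 applies once the sample outweighs the regularizer. It does not cover regularizers that grow in proportion to the sample, or early stopping.

Our proofs also rely on Gaussian noise, and we have not tracked the constants. We leave open whether Theorem 12 extends to $m>n$, and which cuts work for unbounded labels.

## 7 Summary

When URC is applied to regression, the position of the cuts decides whether refining them removes the bias.

- With the usual choices, it keeps only $\Theta(\log n)$ intervals for normal labels and $\Theta(\sqrt{n\log n})$ for bounded labels, even with an exact model and unlimited data.
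- For bounded labels, Chebyshev cuts keep every interval and reduce the bias to $O(\log n/n)$. Any cuts that keep every interval under all Lipschitz shifts have the same limiting distribution.

## References

A. Bella, C. Ferri, J. Hernández-Orallo and M. J. Ramírez-Quintana. Aggregative quantification for regression. *Data Mining and Knowledge Discovery*, 28, 2014.

H. Brenner and O. Gefeller. Variation of sensitivity, specificity, likelihood ratios and predictive values with disease prevalence. *Statistics in Medicine*, 16, 1997.

L. Bruni Bruno and W. Erb. Polynomial interpolation of function averages on interval segments. *SIAM Journal on Numerical Analysis*, 62, 2024.

D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23, 1992.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

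S. Garg, Y. Wu, S. Balakrishnan and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

S. Kindermann. Projection methods for ill-posed problems revisited. *Computational Methods in Applied Mathematics*, 16, 2016. arXiv:1507.03364.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14, 2002.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications*, 30, 1980.

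M. Stanley, P. Patil and M. Kuusela. Uncertainty quantification for wide-bin unfolding: one-at-a-time strict bounds and prior-optimized confidence intervals. *Journal of Instrumentation*, 17, 2022. arXiv:2111.01091.

D. Tasche. Factorizable joint shift revisited. arXiv:2601.15036, 2026.

M. W. Wilson. Necessary and sufficient conditions for equidistant quadrature formula. *SIAM Journal on Numerical Analysis*, 7, 1970.

Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*, 2010.

K. Zhang, B. Schölkopf, K. Muandet and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.

A. Ziegler and P. Czyż. Unsupervised recalibration. arXiv:1908.09157, 2019.
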